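# Exact limits on approximate solutions of variational inequality problems over fixed point sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be an injective inverse strongly monotone operator on a bounded closed convex subset $C$ of a Hilbert space. We study the variational inequality problem for $A$ over the fixed point set of a nonexpansive mapping into $C$ that is given as a black box. The least asymptotic error in norm that a method can guarantee for all such mappings is exactly $\omega(A,C)/2$, where $\omega(A,C)$ is an explicit geometric quantity. For weakly convergent methods it is exactly $\omega(A,C)$. The lower bounds allow adaptivity, randomization and contractive implicit steps. For an ill-posed least squares operator on the unit ball, the two values are $1/2$ and $1$, so no method converges strongly for all mappings. For $A$ defined on the whole space, strongly convergent methods exist for every $C$ if and only if $A^{-1}$ is continuous at each nonzero point of the range of $A$.

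**MSC:** 49J40; 47H09; 47J25; 47H08

**Keywords:** variational inequality problem; fixed point; hybrid steepest descent method; inverse strongly monotone operator; lower bound; measure of noncompactness

## 1 Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$, let $A:C\to H$ be monotone, and let $S:H\to C$ be nonexpansive. This paper concerns the problem

$$\text{find } z\in \operatorname{Fix}(S) \text{ such that } \langle y-z,Az\rangle\ge 0 \text{ for all } y\in\operatorname{Fix}(S). \tag{1}$$

Its solution set is written $VI(\operatorname{Fix}(S),A)$. The mapping $S$ can be evaluated, but the projection onto $\operatorname{Fix}(S)$ is not given.

For strongly monotone and Lipschitz continuous $A$, Yamada's *hybrid steepest descent method* [1] converges strongly. In finite dimensions, Ogura and Yamada [2] extended it to paramonotone operators. In an arbitrary Hilbert space, Iemoto obtained the following result for its implicit form.

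**Theorem 1.1** ([3, Theorem 4.3 and Corollary 4.3]) *Let $A$ be injective and $\beta$-inverse strongly monotone, so that (1) has a unique solution $v$. Let $c_n\in(0,2\beta)$ tend to $0$, and define $u_n$ by*

$$u_n=(I-c_nA)Su_n. \tag{2}$$

*Then $ASu_n\to Av$. If $A^{-1}$ is continuous on the range of $A$, then $u_n\to v$.*

The first conclusion implies that $\{u_n\}$ converges weakly to $v$ (Lemma 2.2). We ask whether some other method could converge strongly without the assumption on $A^{-1}$.

Many particular algorithms are known to converge only weakly. Examples are due to Genel and Lindenstrauss [4], Hundal [5] and, recently, Bauschke and Tung [6, 7]. In those cases the problem itself can still be solved in norm by another algorithm, such as Halpern's iteration [8] or one obtained from the weak-to-strong principle of Bauschke and Combettes [9].

For hierarchical problems such as (1), Iiduka [10] proved strong convergence under a condition on the generated iterates. Boţ, Chenchene, Csetnek and Hulett [11, 12] proved weak convergence of iterates or of their averages under geometric conditions on the inner problem. Lower bounds of the Nemirovsky-Yudin type [13], including the bilevel bounds in [14], choose the instance after the number of steps. They therefore do not exclude convergence on each fixed instance.

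We show that for (1) the answer is negative in general, and we compute the unavoidable error. Call a sequence $\{w_k\}\subset C$ *admissible at* $v$ if

$$w_k\rightharpoonup v\qquad\text{and}\qquad \langle w_k-v,Aw_k\rangle\le0\quad\text{for all }k,$$

and put

$$\omega(A,C)=\sup\Bigl\{\limsup_{k\to\infty}\|w_k-v\| : v\in C,\ \{w_k\}\text{ is admissible at }v\Bigr\}.$$

Let $e_s$ and $e_w$ be the asymptotic errors of a method in the strong and weak senses, in the worst case over $S$. Precise definitions are in Section 3. For injective inverse strongly monotone $A$, we prove the following.

- Every method satisfies $e_s+e_w\ge\omega(A,C)$. Every pair $0\le e_w\le e_s$ with equality is attained (Theorem 4.1).
- If $H$ is separable, the maximum of $\omega(A,C)$ over $A$ is the Hausdorff measure of noncompactness of $C$ (Theorem 4.2).
- If $A$ is defined on all of $H$, strongly convergent methods exist for every $C$ exactly when $A^{-1}$ is continuous away from $0$. In that case (2) is already such a method (Theorem 4.3).

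To our knowledge these results are new, but several ingredients have precedents. Using Baire category to rule out every approximation scheme is familiar from Vinokurov's theory of regularizability [15]. Neumann [16] encoded lists of half-spaces in nonexpansive mappings to study computability. Here the encoding must also conceal the list from exact evaluations. Our upper bound uses regularization on several scales, as in Cabot [17], and projections onto moving sets, as in Moreau [18].

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for a closed ball, $R(A)$ for the range of $A$, and $P_K$ for the metric projection onto a closed convex set $K$. The segment with endpoints $v,w$ is $[v,w]$, and $(v,w]=[v,w]\setminus\{v\}$.

A mapping $G$ is *contractive* if $\|Gx-Gy\|<\|x-y\|$ whenever $x\ne y$. An operator $A$ is *$\beta$-inverse strongly monotone*, where $\beta>0$, if

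$$\beta\|Ax-Ay\|^2\le\langle x-y,Ax-Ay\rangle$$

on its domain. When $\beta=1$ it is called *firmly nonexpansive*. Such an operator is $1/\beta$-Lipschitz continuous. If it is also injective, then it is strictly monotone, and $I-cA$ is contractive for $0<c<2\beta$. It then has exactly one variational inequality solution over each nonempty bounded closed convex subset of its domain; see [3].

The next lemma collects standard facts.

**Lemma 2.1** ([19])

(i) *A nonexpansive self-mapping of a nonempty bounded closed convex set has a nonempty closed convex fixed point set.*

(ii) *If $S:H\to H$ is nonexpansive, $w_n\rightharpoonup u$ and $w_n-Sw_n\to0$, then $Su=u$.*

(iii) *Let $K$ be nonempty, closed and convex, and let $f:H\to\mathbb R$ be convex and lower semicontinuous. The proximal mapping*

$$x\mapsto\operatorname*{argmin}_{y\in K}\bigl\{f(y)+\tfrac12\|y-x\|^2\bigr\}$$

*is firmly nonexpansive, and its fixed points are the minimizers of $f$ on $K$.*

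(iv) *If $\|z_{n+1}-p\|\le\|z_n-p\|$ for all $n\ge n_0$ and all $p$ in a ball of positive radius, then $\{z_n\}$ converges strongly.*

If $w_n\rightharpoonup v$, expanding the square gives

$$\limsup_{n\to\infty}\|w_n-a\|^2=\limsup_{n\to\infty}\|w_n-v\|^2+\|a-v\|^2\qquad(a\in H). \tag{3}$$

**Lemma 2.2** *Let $A$ be injective and $\beta$-inverse strongly monotone on a closed convex set. If $\{w_n\}$ is bounded and $Aw_n\to Av$, then $w_n\rightharpoonup v$.*

*Proof* If $w_{n_j}\rightharpoonup u$, then

$$\beta\|Aw_{n_j}-Au\|^2\le\langle w_{n_j}-u,Aw_{n_j}-Au\rangle\to0.$$

Hence $Au=Av$, and so $u=v$. □

The *Hausdorff measure of noncompactness* $\chi(C)$ is the infimum of those $r$ for which finitely many balls of radius $r$, with centers in $H$, cover $C$. We need the following familiar description.

**Lemma 2.3** *Let $C$ be nonempty, bounded, closed and convex. If $w_k\in C$ and $w_k\rightharpoonup v$, then $\limsup_k\|w_k-v\|\le\chi(C)$. For some such sequence, $\|w_k-v\|\to\chi(C)$.*

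*Proof* Let $r>\chi(C)$. A subsequence realizing the upper limit has a further subsequence in one ball of radius $r$. By (3), the upper limit is at most $r$.

For a finite-dimensional subspace $E$, the set $P_EC$ is totally bounded, so $\sup_{x\in C}\operatorname{dist}(x,E)\ge\chi(C)$. Choose $w_k\in C$ inductively with $\operatorname{dist}(w_k,E_k)\ge\chi(C)-1/k$, where $E_k=\operatorname{span}\{w_1,\dots,w_{k-1}\}$. A subsequence converges weakly to a point $v$ in the closure of $\bigcup_kE_k$. Since $\operatorname{dist}(v,E_k)\to0$, this subsequence has the required property. □

## 3 Black-box methods

Throughout this section, $C$ is nonempty, bounded, closed and convex, and $A:C\to H$ is injective and $\beta$-inverse strongly monotone. Let $\mathcal N(C)$ be the set of nonexpansive mappings of $H$ into $C$. For $S\in\mathcal N(C)$, let $v(S)$ be the solution of (1).

A *query* is a contractive mapping $G:C\to H$. Its *answer* $S[G]$ is the fixed point of $SG:C\to C$, which exists by Lemma 2.1(i) and is unique. If $G$ is constant with value $x$, the answer is $Sx$. If $G=I-c_nA$, then $G(S[G])$ is the unique solution of (2).

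**Definition 3.1** A *deterministic method* consists of rules which, for each $n$, choose a query $G_n$ from the earlier answers $y_1,\dots,y_{n-1}$, receive $y_n=S[G_n]$, and choose an output $x_n\in H$ from $y_1,\dots,y_n$. The rules are arbitrary and may depend on $A$ and $C$. The method is *explicit* if all its queries are constant.

A *method* is a family of deterministic methods indexed by a probability space. We write $G_n(S)$ and $x_n(S)$ for its queries and outputs on $S$. We require only that $x_n(S)$ and $T[G_n(S)]$ be Borel measurable for all $S,T\in\mathcal N(C)$ and all $n$.

The measurability requirement is automatic for deterministic methods. It also holds for explicit methods with measurable outputs and query points. An algorithm that makes finitely many queries per iterate fits the definition if it repeats its latest iterate while computing the next.

The *strong error* and *weak error* of a method are

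$$e_s=\sup_{S\in\mathcal N(C)}\mathbb E\Bigl[\limsup_{n\to\infty}\|x_n(S)-v(S)\|\Bigr],$$

$$e_w=\sup_{S\in\mathcal N(C)}\ \sup_{\|h\|\le1}\mathbb E\Bigl[\limsup_{n\to\infty}|\langle x_n(S)-v(S),h\rangle|\Bigr].$$

Clearly $e_w\le e_s$. We call a method *strongly convergent* if, for each $S\in\mathcal N(C)$, we have $x_n(S)\to v(S)$ almost surely. This is equivalent to $e_s=0$. *Weakly convergent* methods are defined in the same way, and they have $e_w=0$.

The next two lemmas provide the upper bound.

**Lemma 3.1** *There is an explicit deterministic method whose outputs lie in $C$ and satisfy, for every $S\in\mathcal N(C)$,*

$$x_n\rightharpoonup v(S),\qquad \limsup_{n\to\infty}\|x_n-v(S)\|\le\omega(A,C).$$

*Proof* The operator

$$A_n=(I-S)+n^{-1}A+n^{-2}I$$

is $n^{-2}$-strongly monotone and $L$-Lipschitz continuous on $C$, where $L=3+1/\beta$. Hence $P_C(I-n^{-2}L^{-2}A_n)$ has Lipschitz constant at most $(1-n^{-4}L^{-2})^{1/2}<1$. Its fixed point $w_n$ is the solution of $VI(C,A_n)$. Iterating this mapping a number of times independent of $S$ gives a point of $C$ within $1/n$ of $w_n$. It therefore suffices to prove the assertions for $\{w_n\}$.

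Put $v=v(S)$. We have $\langle w_n-v,A_nw_n\rangle\le0$, and nonexpansivity gives $\langle w_n-v,w_n-Sw_n\rangle\ge\frac12\|w_n-Sw_n\|^2$. Thus

$$\frac n2\|w_n-Sw_n\|^2+\langle w_n-v,Aw_n\rangle+\frac1n\langle w_n-v,w_n\rangle\le0. \tag{4}$$

As $C$ and $A(C)$ are bounded, $w_n-Sw_n\to0$ and $\limsup_n\langle w_n-v,Aw_n\rangle\le0$. By Lemma 2.1(ii), all weak cluster points of $\{w_n\}$ lie in $\operatorname{Fix}(S)$, so $\liminf_n\langle w_n-v,Av\rangle\ge0$. Inverse strong monotonicity now gives $Aw_n\to Av$, and Lemma 2.2 gives $w_n\rightharpoonup v$.

Suppose that $\|w_n-v\|\to r>0$ along a subsequence. Along it, $\langle w_n-v,w_n\rangle\to r^2>0$. By (4), a tail of this subsequence is admissible at $v$. Hence $r\le\omega(A,C)$. □

**Lemma 3.2** *Let $r\ge0$. There are rules assigning a point $a_n\in H$ to $w_1,\dots,w_n\in C$ with the following property. If $w_n\rightharpoonup v$ and $\limsup_n\|w_n-v\|\le r$, then $\{a_n\}$ converges strongly to a point $a$ satisfying $\limsup_n\|w_n-a\|\le r$.*

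*Proof* Take $D>0$ with $C\subset B(0,D)$. Put $\delta_j=2^{-j}D$ and $r_j=(r^2+\delta_j^2)^{1/2}$. Starting from $a_n^0=0$ and $b_0^j=0$, define for $j,n\ge1$

$$p_n^j=P_{B(w_n-a_n^{j-1},\,r_j)}b_{n-1}^j,\qquad b_n^j=P_{B(0,\,2\delta_{j-1})}p_n^j,\qquad a_n^j=a_n^{j-1}+b_n^j.$$

Set $a_n=a_n^n$. This point depends only on $w_1,\dots,w_n$.

Let $\rho(x)=\limsup_n\|w_n-x\|^2$. By (3), $\rho(x)=\rho(v)+\|x-v\|^2$. We claim that, for each $j$, the strong limit $a^j=\lim_na_n^j$ exists and $\rho(a^j)\le r_j^2$. This is clear for $j=0$. Assume it for $j-1$.

Let $a^*\in[a^{j-1},v]$ be the point at distance $\min\{\delta_{j-1},\|a^{j-1}-v\|\}$ from $a^{j-1}$. Either $a^*=v$, or

$$\|a^*-v\|^2\le\|a^{j-1}-v\|^2-\delta_{j-1}^2.$$

In both cases $\rho(a^*)\le r^2$. Thus $b^*=a^*-a^{j-1}$ satisfies

$$\|b^*\|\le\delta_{j-1},\qquad\limsup_{n\to\infty}\|w_n-a_n^{j-1}-b^*\|\le r<r_j.$$

Some fixed ball of positive radius about $b^*$ therefore lies in $B(0,2\delta_{j-1})$ and in $B(w_n-a_n^{j-1},r_j)$ for all large $n$. A projection does not increase the distance to any point of the set onto which it projects. By Lemma 2.1(iv), the interlaced sequence $b_0^j,p_1^j,b_1^j,p_2^j,\dots$ converges strongly. Hence $a^j$ exists. Since $\|w_n-a_n^{j-1}-p_n^j\|\le r_j$, we also get $\rho(a^j)\le r_j^2$. This proves the claim.

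For $n\ge j$ we have $\|a_n-a_n^j\|\le\sum_{i>j}2\delta_{i-1}=4\delta_j$. So $\{a_n\}$ is a Cauchy sequence, and its limit $a$ equals $\lim_ja^j$. As $\rho$ is continuous, $\rho(a)\le r^2$. □

We now construct the mappings used in the lower bound. Let $K\subset C$ be separable, closed and convex, with more than one point, and fix $v\in K$. Let $\{q_i\}$ be a dense sequence in the closed linear span $H_0$ of $K-v$. Every tail of this sequence is also dense. Put

$$\ell_i(x)=\langle x-v,q_i\rangle-1,\qquad f_i(x)=\frac{\max\{\ell_i(x),0\}^2}{i\,(1+\|q_i\|^2)}.$$

Then

$$f_i(x)\le\frac{\|x-y\|^2}{i}\qquad\text{whenever }\ell_i(y)\le0. \tag{5}$$

In particular, (5) holds with $y=v$. For $J\subset\mathbb N$, define $f_J=\sup_{i\in J}f_i$, with $f_\emptyset=0$, and

$$S_Jx=\operatorname*{argmin}_{y\in K}\bigl\{f_J(y)+\tfrac12\|y-x\|^2\bigr\}.$$

The function $f_J$ is finite, convex, lower semicontinuous and nonnegative, and $f_J(v)=0$. By Lemma 2.1(iii), $S_J\in\mathcal N(C)$ and

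$$\operatorname{Fix}(S_J)=F_J:=\{x\in K:\ell_i(x)\le0\text{ for all }i\in J\}.$$

Give the set $2^{\mathbb N}$ of all $J$ its product topology, which is compact and metrizable. A basic open set is obtained by prescribing $J\cap\{1,\dots,m\}$.

**Lemma 3.3** *Let $G$ be a query and let $J\subset\mathbb N$. If $P_K[G]\notin F_J\setminus\{v\}$, then $J'\mapsto S_{J'}[G]$ is constant on a neighborhood of $J$.*

*Proof* Suppose first that $P_K[G]=v$. For every $J'$, the point $v$ minimizes both $f_{J'}$ and $\|\cdot-Gv\|$ on $K$. Hence $S_{J'}[G]=v$.

Otherwise $P_K[G]\notin F_J$. Put $y=S_J[G]$ and $x=Gy$, so that $y=S_Jx$. Suppose that $y\in F_J$. For $z\in K$ and $0<t\le1$, the minimality of $y$ and (5) give

$$\tfrac12\|y-x\|^2\le t^2\|z-y\|^2+\tfrac12\|y+t(z-y)-x\|^2.$$

Expanding, dividing by $t$ and letting $t\to0$, we obtain $\langle z-y,y-x\rangle\ge0$. Thus $y=P_KGy$, so $P_K[G]=y\in F_J$, a contradiction. Therefore $f_J(y)>0$.

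Choose $m$ such that $\gamma:=(\operatorname{diam}K)^2/m<f_J(y)$. By (5), $f_i\le\gamma$ on $K$ for $i>m$. The continuous function $g=f_{J\cap\{1,\dots,m\}}$ must then exceed $\gamma$ at $y$, and hence near $y$. If $J'$ agrees with $J$ on $\{1,\dots,m\}$, it follows that $f_{J'}=g=f_J$ on a neighborhood of $y$ in $K$. So $y$ is a local minimizer, and by convexity a global minimizer, of $f_{J'}+\frac12\|\cdot-x\|^2$ on $K$. Thus $S_{J'}Gy=y$. □

**Lemma 3.4**

(i) *We have $F_J=\{v\}$ for all $J$ in a dense $G_\delta$ subset of $2^{\mathbb N}$.*

(ii) *Let $J_0\subset\{1,\dots,m\}$, and let $w\in K$ satisfy $\ell_i(w)\le0$ for $i\le m$. Then there is $J$ with $J\cap\{1,\dots,m\}=J_0$ and $F_J=[v,w]$.*

*Proof* (i) For fixed $j$ and $k$, the sets $J$ containing some $i$ with $\|q_i-q_j\|<1/k$ form a dense open set. If $J$ belongs to all these open sets, then $\{q_i:i\in J\}$ is dense in $H_0$. Any $x\in F_J$ then satisfies $\langle x-v,q\rangle\le1$ for all $q\in H_0$, so $x=v$.

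(ii) Take $J=J_0\cup\{i>m:\ell_i(w)\le0\}$. Clearly $[v,w]\subset F_J$. If $x\in K\setminus[v,w]$, strict separation in $H_0$ and scaling give $q\in H_0$ with

$$\langle w-v,q\rangle<1<\langle x-v,q\rangle.$$

The same inequalities hold for some $q_i$ with $i>m$. Then $i\in J$ and $x\notin F_J$. □

## 4 Main results

We first determine the trade-off between the two errors.

**Theorem 4.1** *Let $C$ be a nonempty bounded closed convex subset of $H$, and let $A:C\to H$ be injective and inverse strongly monotone. Put $\omega=\omega(A,C)$.*

(i) *Every method satisfies $e_s+e_w\ge\omega$. This remains true when the suprema defining both errors are restricted to proximal mappings.*

(ii) *For each $t\in[0,\frac12]$ there is an explicit deterministic method with $e_s=(1-t)\omega$ and $e_w=t\omega$. For $t=0$ it is weakly convergent.*

*Proof* (i) We may assume $\omega>0$ and $e_w<\infty$. Fix $0<s<\omega$. There is a sequence $\{w_k\}$, admissible at some $v$, with $\|w_k-v\|>s$ for all $k$. Let $K$ be its closed convex hull. Then $K$ is separable and contains $v$. It is not compact, so it does not lie on a line. We use only the proximal mappings $S_J$ constructed from $K$ and $v$.

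Consider the countable family of random points

$$P_K[G_n(S_{J'})],\qquad n\in\mathbb N,\quad J'\subset\mathbb N\text{ finite}. \tag{6}$$

Let $\mathcal D$ be the set of all $J$ such that $F_J=[v,w]$ for a point $w$ with these two properties:

(a) $\|w-v\|>s$ and $\langle w-v,Aw\rangle<0$;

(b) almost surely, none of the points (6) lies in $(v,w]$.

By (a), $w$ solves the variational inequality over $[v,w]$. So $v(S_J)=w$ for such $J$.

*Step 1: $\mathcal D$ is dense in $2^{\mathbb N}$.* Fix $m$ and $J_0\subset\{1,\dots,m\}$. Let $U$ be the set of $w\in K$ that satisfy (a) and $\ell_i(w)<0$ for $i\le m$. It is relatively open in $K$.

Since $\ell_i(w_k)\to-1$, we can fix $k$ with $\ell_i(w_k)<0$ for $i\le m$. For $0<\tau<1$ and $w'=v+\tau(w_k-v)$, strict monotonicity gives

$$\langle w_k-v,Aw'\rangle<\langle w_k-v,Aw_k\rangle\le0.$$

Thus $w'\in U$ if $\tau$ is close to $1$.

Take $z\in K$ outside the line through $v$ and $w'$. For all small $\theta>0$, the point $w(\theta)=w'+\theta(z-w')$ belongs to $U$. The segments $(v,w(\theta)]$ are pairwise disjoint. Each random point in (6) lies with positive probability in at most countably many of them. Hence some $w(\theta)\in U$ satisfies (b). Lemma 3.4(ii) now gives $J\in\mathcal D$ with $J\cap\{1,\dots,m\}=J_0$.

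*Step 2: if $J\in\mathcal D$, then almost surely each map $J'\mapsto x_n(S_{J'})$ is constant near $J$.* The neighborhood may depend on $n$ and on the sample point. Fix a sample point at which the event in (b) occurs. Suppose that the first $n-1$ answers are constant on a neighborhood of $J$; for $n=1$ there is nothing to assume. The $n$th query is then one fixed mapping $G$ throughout this neighborhood. The neighborhood contains a finite set $J'$, so $P_K[G]$ is among the points (6). Therefore

$$P_K[G]\notin(v,w]=F_J\setminus\{v\}.$$

By Lemma 3.3, the $n$th answer is constant on a smaller neighborhood. Induction completes the step, because $x_n$ is determined by the first $n$ answers.

*Step 3: the category argument.* Define

$$\varphi_m(J)=\mathbb E\Bigl[\min\Bigl\{s,\ \sup_{n\ge m}\|x_n(S_J)-v\|\Bigr\}\Bigr].$$

If $J_l\to J\in\mathcal D$, Step 2 shows that almost surely

$$\liminf_{l\to\infty}\ \sup_{n\ge m}\|x_n(S_{J_l})-v\|\ge\sup_{n\ge m}\|x_n(S_J)-v\|.$$

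By Fatou's lemma, $\varphi_m$ is lower semicontinuous at every point of $\mathcal D$.

Let $J\in\mathcal D$, $w=v(S_J)$ and $h=(w-v)/\|w-v\|$. Then

$$\|x_n(S_J)-v\|\ge\langle x_n(S_J)-v,h\rangle\ge s-|\langle x_n(S_J)-w,h\rangle|.$$

It follows that $\varphi_m(J)\ge s-e_w$ for every $m$. Thus the interior of

$$\{J:\varphi_m(J)>s-e_w-1/m\}$$

contains $\mathcal D$, and is dense by Step 1. By Baire's theorem and Lemma 3.4(i), some $J^*$ belongs to all these sets and satisfies $F_{J^*}=\{v\}$. Then $v(S_{J^*})=v$, and bounded convergence gives

$$e_s\ge\mathbb E\Bigl[\min\Bigl\{s,\ \limsup_{n\to\infty}\|x_n(S_{J^*})-v\|\Bigr\}\Bigr]=\lim_{m\to\infty}\varphi_m(J^*)\ge s-e_w.$$

Letting $s\uparrow\omega$ proves (i).

(ii) Denote the outputs of the method of Lemma 3.1 by $w_n$. Form $a_n$ by Lemma 3.2 with $r=\omega$, and output

$$x_n=(1-t)w_n+ta_n.$$

Fix $S$, and put $v=v(S)$, $a=\lim_na_n$ and $d=\limsup_n\|w_n-v\|$. By Lemma 3.2 and (3),

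$$d^2+\|a-v\|^2\le\omega^2.$$

Since $x_n\rightharpoonup v+t(a-v)$, we get $e_w\le t\omega$. Since $t\le1-t$, we also get

$$\limsup_{n\to\infty}\|x_n-v\|^2=(1-t)^2d^2+t^2\|a-v\|^2\le(1-t)^2\omega^2.$$

So $e_s\le(1-t)\omega$. By (i), both bounds are equalities. □

**Corollary 4.1** *Under the assumptions of Theorem 4.1, the minimum of $e_s$ is $\omega(A,C)/2$ over all methods and $\omega(A,C)$ over all weakly convergent methods. A strongly convergent method exists if and only if $\omega(A,C)=0$.*

*Proof* Use Theorem 4.1(i) with $e_w\le e_s$ or $e_w=0$, and Theorem 4.1(ii) with $t=\frac12$ or $t=0$. □

**Corollary 4.2** *Under the assumptions of Theorem 4.1, fix $\{c_n\}$ as in Theorem 1.1 and define $\{u_n\}$ by (2). The supremum of $\limsup_n\|u_n-v(S)\|$ over all firmly nonexpansive $S\in\mathcal N(C)$ equals $\omega(A,C)$.*

*Proof* Theorem 1.1 and Lemma 2.2 give $Su_n\rightharpoonup v(S)$, and $u_n-Su_n=-c_nASu_n\to0$. So (2) is a weakly convergent method, and Theorem 4.1(i) gives the lower bound. If $S$ is firmly nonexpansive, then $\langle Su_n-v(S),u_n-Su_n\rangle\ge0$. Hence $\{Su_n\}$ is admissible at $v(S)$, which gives the upper bound. □

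Next we fix the set and vary the operator.

**Theorem 4.2** *Let $C$ be a nonempty bounded closed convex subset of a separable Hilbert space $H$.*

(i) *Every injective inverse strongly monotone $A:C\to H$ satisfies $\omega(A,C)\le\chi(C)$.*

(ii) *Let $Q$ be an injective, compact, positive self-adjoint operator on $H$. For all $b$ in a dense $G_\delta$ subset of $H$, the operator $Ax=Qx-b$ satisfies $\omega(A,C)=\chi(C)$. Its least strong error is therefore $\chi(C)/2$.*

*In particular, a strongly convergent method exists for every injective inverse strongly monotone $A:C\to H$ if and only if $C$ is compact.*

*Proof* Part (i) follows from Lemma 2.3.

The operators in (ii) are injective and inverse strongly monotone, because $\|Qx\|^2\le\|Q\|\langle x,Qx\rangle$. We may assume $\chi(C)>0$. Take $w_k\rightharpoonup v$ in $C$ such that $d_k=w_k-v$ satisfies $\|d_k\|\to\chi(C)$. The sets

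$$O_m=\{b\in H:\langle d_k,Qw_k-b\rangle<0\text{ for some }k\ge m\}$$

are open. Since $Qw_k\to Qv$, for every $b$ and $\varepsilon>0$ we have

$$\langle d_k,Qw_k-(b+\varepsilon d_k)\rangle\to-\varepsilon\chi(C)^2<0.$$

Thus each $O_m$ is dense. If $b\in\bigcap_mO_m$, a subsequence of $\{w_k\}$ is admissible at $v$, so $\omega(A,C)=\chi(C)$.

The remaining assertions follow from Corollary 4.1, since such an operator $Q$ exists on every separable Hilbert space. □

Finally, we fix the operator and vary the set. The result shows that the continuity assumption in Theorem 1.1 can be dropped at $0$, and that no choice of method allows it to be dropped anywhere else.

**Theorem 4.3** *Let $A:H\to H$ be injective and $\beta$-inverse strongly monotone. The following are equivalent.*

(i) *For every nonempty bounded closed convex set $C$ there is a strongly convergent method.*

(ii) *The inverse $A^{-1}:R(A)\to H$ is continuous at every nonzero point of $R(A)$.*

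(iii) *For every nonexpansive $S:H\to H$ with bounded range and every null sequence $\{c_n\}\subset(0,2\beta)$, the sequence (2) converges strongly to the solution of (1).*

*Proof* Assume (ii), and let $v$ solve (1). If $Av=0$, then $v$ satisfies (2), so $u_n=v$ for all $n$. If $Av\ne0$, Theorem 1.1 and (ii) give $Su_n\to v$, and hence $u_n\to v$. So (iii) holds. Since (2) is a method, (iii) implies (i).

Now suppose that (ii) fails. Then there are $v$, $\{z_k\}$ and $\delta>0$ with

$$Az_k\to g:=Av\ne0,\qquad\|z_k-v\|\ge\delta.$$

We may decrease $\delta$ so that $\delta\le\beta\|g\|/4$. Put $d_k=\delta(z_k-v)/\|z_k-v\|$. Since $v+d_k\in[v,z_k]$,

$$\beta\|A(v+d_k)-g\|^2\le\langle d_k,A(v+d_k)-g\rangle\le\langle d_k,Az_k-g\rangle\to0. \tag{7}$$

By Lemma 2.2, $d_k\rightharpoonup0$. Define

$$\varepsilon_k=\|A(v+d_k)-g\|+|\langle d_k,g\rangle|+\frac1k,\qquad w_k=v+d_k-\sqrt{\varepsilon_k}\,g.$$

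Then $\varepsilon_k\to0$, $w_k\rightharpoonup v$ and $\|w_k-v\|\to\delta$. Lipschitz continuity gives $\|Aw_k-g\|\le\varepsilon_k+\sqrt{\varepsilon_k}\|g\|/\beta$. For large $k$, we have $w_k\in B(v,2\delta)$ and

$$\begin{aligned}
\langle w_k-v,Aw_k\rangle&\le\varepsilon_k-\sqrt{\varepsilon_k}\|g\|^2+2\delta\Bigl(\varepsilon_k+\frac{\sqrt{\varepsilon_k}\|g\|}{\beta}\Bigr)\\
&\le(1+2\delta)\varepsilon_k-\tfrac12\sqrt{\varepsilon_k}\|g\|^2<0.
\end{aligned}$$

Hence $\omega(A,B(v,2\delta))\ge\delta$. By Corollary 4.1, (i) fails. □

**Example 1** Let $T$ be an injective bounded linear operator from $H$ into a Hilbert space, with nonclosed range. For arbitrary data $y$, let $Ax=T^*(Tx-y)$ be the least squares gradient, and let $C=B(0,1)$. The operator $A$ is injective and $\|T\|^{-2}$-inverse strongly monotone. We show that $\omega(A,C)=1$.

Lemma 2.3 gives $\omega(A,C)\le1$. As the range of $T$ is not closed, there are unit vectors $d_k$ with $Td_k\to0$. Injectivity gives $d_k\rightharpoonup0$. Fix $0<s<1$, and choose $v$ with $\|v\|<1-s$ and $g=Av\ne0$. Take positive $\eta_k\to0$ with $|\langle d_k,g\rangle|+\|Td_k\|=o(\eta_k)$, and put $w_k=v+sd_k-\eta_kg$. Then

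$$\langle w_k-v,Aw_k\rangle=\langle w_k-v,g\rangle+\|T(w_k-v)\|^2=-\eta_k\|g\|^2+o(\eta_k).$$

A tail of $\{w_k\}$ lies in $C$ and is admissible at $v$. So $\omega(A,C)\ge s$ for every $s<1$.

Thus every weakly convergent method has $e_s\ge1$, which is no better than always returning $0$. The optimal value is $1/2$. By (3), it is attained simply by halving the outputs of Lemma 3.1.

**Example 2** Condition (ii) of Theorem 4.3 is strictly weaker than continuity of $A^{-1}$. Let $\{q_j\}$ be dense in $\ell^2$, and put

$$K_j=B\bigl(q_j,(\|q_j\|^2+2)^{1/2}\bigr),\qquad T_j=I-P_{K_j},\qquad A=\sum_{j\ge1}2^{-j}T_j.$$

Since $0\in K_j$, we have $\|T_jx\|\le\|x\|$. Each $T_j$ is firmly nonexpansive, so

$$\langle x-z,Ax-Az\rangle\ge\sum_{j\ge1}2^{-j}\|T_jx-T_jz\|^2\ge\|Ax-Az\|^2.$$

Every $x\ne0$ lies outside some $K_j$. The mapping $T_j$ vanishes on $K_j$ and maps its complement homeomorphically onto $\ell^2\setminus\{0\}$. Hence, for $x\ne0$, every bounded sequence with $Az_k\to Ax$ converges strongly to $x$. This shows that $A$ is injective. It also gives (ii), because by (7) only bounded sequences need to be tested.

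On the other hand, the standard unit vectors $e_k$ eventually belong to each $K_j$. So $Ae_k\to0=A0$, and $A^{-1}$ is discontinuous at $0$.

**Remark 4.1** The lower bounds concern the worst case over $S$, and the mapping on which a method fails depends on that method. They do not exclude strong convergence when more is known about $S$. For instance, if $P_{\operatorname{Fix}(S)}$ is available, Tikhonov regularization converges strongly. The upper bounds are asymptotic, and we claim no rate for them.
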